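\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bX}{\bm X}
\newcommand{\by}{\bm y}
\newcommand{\be}{\bm e}
\newcommand{\bff}{\bm f}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bd}{\bm d}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathrm T}
\newcommand{\ind}{\mathbf 1}

\title{Sum of Single Effects Regression with Many Effects:\\ a Lasso Limit for Variational Multi-task Variable Selection}
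\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-task sum of single effects model of \citet{li2024} attaches an on/off switch to each of its $L$ effects, so $L$ can be large while the prior stays sparse. We ask what its variational posterior computes in that case, and find that it is a capped lasso. For high-dimensional designs with bounded sparse eigenvalues, we determine both the log evidence and the optimal evidence lower bound to first order. The exact posterior solves a best subset problem. The variational posterior solves a latent group lasso problem whose penalty is capped at a height that grows with $\log L$. The threshold for agreement is sharp. The two posteriors agree to first order if $L=p^{o(1)}$, where $p$ is the number of covariates. If $L$ is any positive power of $p$, there are problems on which the exact posterior is consistent, while both the variational optimum and the output of the fitting algorithm give every true covariate a vanishing inclusion probability. Finally, we give a tighter bound over the same variational family whose optimum has no such defect.
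\end{abstract}

\section{Introduction}
Sum of single effects (SuSiE) regression writes a sparse coefficient vector as a sum of $L$ terms, each involving one covariate \citep{wang2020}. The posterior is approximated by a distribution under which the terms are independent, and this distribution is fitted by a coordinate ascent algorithm called iterative Bayesian stepwise selection (IBSS). The method is attractive because it does not force the inclusion indicators of correlated covariates to be independent. It is also widely regarded as insensitive to an overstated $L$.

\citet{li2024} extended the method to $K$ related data sets under the name muSuSiE, and gave each term a Bernoulli switch. Because of the switch, $L$ is no longer the model size. One can raise $L$ and lower the switch probability so that the prior on the coefficients hardly moves. They argue that a larger $L$ should have little influence, and they treat the selection of one covariate by several terms as a rare accident. Their construction makes it possible to ask a question that does not arise for the original model: \emph{what does the variational posterior compute when $L$ is large and the prior stays sparse?}

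We show that it computes a capped lasso, and that repeated selection is the reason. A product distribution can represent a signal in two ways. It can dedicate one term to the signal, which breaks the symmetry among the terms and costs an extra $\log L$. Alternatively, many terms can each select the signal with a small probability. This avoids the extra cost, but the number of copies is then Poisson, and the variance of that number acts as an $\ell_1$ penalty. Theorem~\ref{thm:main} proves that, to first order, the optimum is the best combination of these two devices. It allows correlated designs, $n\ll p$ and a growing number of signals. For two data sets, the resulting norm splits each coefficient into a shared part and an individual part, as in the ``dirty model'' of \citet{jalali2010}.

We then study the algorithm itself. Once $L$ exceeds the posterior odds against the empty model by a power of $p$, IBSS returns the lasso, and its inclusion probabilities are an explicit function of the lasso solution (Theorem~\ref{thm:ibss}). We deduce that the variational posterior can fail completely on problems that the exact posterior solves, even with $L\ll p$, and we find the sharp threshold in $L$ (Theorem~\ref{thm:threshold}). A small change to the variational objective removes this failure of the optimum (Theorem~\ref{thm:repair}).

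Existing theory for variational sparse regression mostly shows that the approximation inherits good properties of the posterior. \citet{ray2022} proved contraction rates for the mean-field optimum. \citet{huang2026} obtained rates for approximate optimizers, \citet{golub2026} treated mixtures of product distributions, and \citet{yang2026} studied sharing across populations. \citet{mukherjee2022} gave conditions under which coordinatewise mean-field approximation captures the log evidence to leading order. None of these works treats the single effects family, and rates stated up to constants cannot distinguish the two behaviors found here. We know of no earlier first-order description of a SuSiE-type variational posterior.

Several of our ideas have precedents. \citet{kim2024} wrote coordinatewise mean-field regression as penalized least squares. The loss caused by breaking label symmetry is familiar from mixture models \citep[Section~10.2.4]{bishop2006}, and \citet{coker2022} showed that mean-field inference in very wide neural networks can collapse to the prior. In our setting the symmetric solution continues to fit the data, but it becomes a different estimator. The penalties that appear are the latent group lasso of \citet{jacob2009} and the capped $\ell_1$ penalty of \citet{zhang2010}.

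Section~\ref{sec:main} describes the model and states the two main theorems. Section~\ref{sec:selection} derives the consequences for variable selection, Section~\ref{sec:repair} presents the modified bound, and Section~\ref{sec:conclusion} discusses limitations. Proofs are in the appendices.

\section{Multi-task Sum of Single Effects with Many Effects}\label{sec:main}
\subsection{Model, Prior and Variational Posterior}
Write $[k]=\{1,\dots,k\}$ and $h=\log p$, and let $\|\cdot\|$ be the Euclidean norm. We observe a fixed number $K$ of regressions $\by^{(k)}=\bX^{(k)}\bbeta^{(k)}+\be^{(k)}$ on the same $p$ covariates. The error variance is known, and we rescale so that it equals one and every column has unit norm. We stack the responses into $\by$ and the designs into a block diagonal matrix $\bX$. The coefficient vector $\bbeta$ has entries $\beta_{jk}$ for $j\in[p]$ and $k\in[K]$, and its $j$-th row $\bbeta_j$ collects the $K$ entries of covariate $j$. Up to a constant, the negative log-likelihood is
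\[
\ell(\bbeta)=\tfrac12\|\bX\bbeta\|^2-\langle\by,\bX\bbeta\rangle .
\]

A \emph{group} is a pair $A=(j,I)$ with $j\in[p]$ and $\emptyset\ne I\subseteq[K]$, and its size is $|A|=|I|$. Let $\R^A$ be the space of coefficient vectors supported on $\{j\}\times I$, and let $\bu_A$ be the projection of $\bu$ onto it. Note that $\|\bX\ba\|=\|\ba\|$ for $\ba\in\R^A$. An \emph{effect} is a pair $(A,\ba)$ with $\ba\in\R^A$. A \emph{configuration} $\xi$ is a finite list of effects $(A_i,\ba_i)$. Its length is $N(\xi)$ and its coefficient vector is $\bbeta(\xi)=\sum_i\ba_i$. It selects the model $\bgamma(\xi)$, where $\gamma_j\subseteq[K]$ is the union of the sets $I$ for which $(j,I)$ occurs in $\xi$.

The muSuSiE prior fills $L$ slots independently. A slot is either empty or holds one effect. The odds of group $A$ against the empty state are $p^{-\omega_{|A|}}$, and given the group, the entries of $\ba$ are independent $\mathcal N(0,v)$ variables. In the notation of \citet{li2024}, $v=n\tau/\sigma^2$. Define
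\begin{equation}\label{eq:w}
w_k=\omega_kh-\log L,\qquad \lambda_k=\sqrt{2w_k},\qquad \phi=\frac{v}{1+v},
\end{equation}
and write $w_A,\lambda_A$ for $w_{|A|},\lambda_{|A|}$. Let $\Gamma$ be the measure on effects that gives group $A$ mass $e^{-w_A}$, with the same normal law for $\ba$. The prior is proportional to
\[
\Pi_L=(\delta_\emptyset+\Gamma/L)^{\otimes L}.
\]
The total mass $\theta=\sum_Ae^{-w_A}$ of $\Gamma$ bounds the prior mean of $N(\xi)$. If $L\to\infty$ with $\Gamma$ fixed, the measure induced on configurations converges to the unnormalized Poisson law $\Pi_\infty=\sum_{N\ge0}\Gamma^{\otimes N}/N!$. Thus $w_k$ is the prior cost of an effect, whereas $\omega_kh=w_k+\log L$ is the cost of an effect in a specified slot.

Let $Z_L=\int e^{-\ell}\,d\Pi_L$ for $L\le\infty$. This is the reciprocal of the posterior probability of the empty configuration. For a distribution $q$ on the slots, put
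\begin{equation}\label{eq:J}
J(q)=\E_q\ell+\KL(q\,\|\,\Pi_L)=\KL(q\,\|\,\text{posterior})-\log Z_L .
\end{equation}
Then $-J$ is the evidence lower bound, up to a constant, and $J=0$ when all slots are empty.

IBSS minimizes $J$ over product distributions, one slot at a time. Its iterates belong to the following family $\cQ$. Slot $l$ is empty with probability $\alpha_{l0}$. With probability $\alpha_{lA}$ it holds group $A$, and its coefficient is then $\mathcal N(\bmu_{lA},\phi\bm I)$ on $\R^A$. Let $\bar\bbeta^{(l)}=\sum_A\alpha_{lA}\bmu_{lA}$, and let $\bar\bbeta=\sum_l\bar\bbeta^{(l)}$ be the variational mean. The update of slot $l$ is
\begin{equation}\label{eq:update}
\bmu_{lA}=\phi\,\bu^{(l)}_A,\qquad
\frac{\alpha_{lA}}{\alpha_{l0}}=\frac{\nu_A}{L}\exp\Big(\frac\phi2\|\bu^{(l)}_A\|^2\Big),\qquad
\bu^{(l)}=\bX^\T\big(\by-\bX\bar\bbeta+\bX\bar\bbeta^{(l)}\big),
\end{equation}
where $\nu_A=e^{-w_A}(1+v)^{-|A|/2}$. The reported inclusion probability is $r_{jk}=q(k\in\gamma_j)$.

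We call $q$ an \emph{IBSS solution} if it is a fixed point of \eqref{eq:update} and $J(q)\le0$. The minimum of $J$ over product distributions is attained, because relative entropy has weakly compact sublevel sets, and every minimizer is an IBSS solution. So is every limit point of the algorithm run from its usual zero initialization, because the updates are continuous and strictly decrease $J$ away from fixed points.

\subsection{Penalized Regression Limits of the Two Posteriors}
Let $p\to\infty$. The design, the hyperparameters and a positive integer $s$, which plays the role of the sparsity, may depend on $p$. The constants $C_0\ge1$ and $\epsilon\in(0,1)$ do not.

\begin{enumerate}[label=(\arabic*)]
\item The data are $\by=\bX\bbeta^*+\be$, with $\be\sim\mathcal N(0,\bm I)$ and $\|\bX\bbeta^*\|^2\le C_0sh$.
\end{enumerate}
This covers $s$ signals whose $z$-scores have order $\sqrt{\log p}$, the scale on which selection is decided.

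\begin{enumerate}[label=(\arabic*),resume]
\item The integer $D=\lceil sp^\epsilon\rceil$ is at most $p$. For each $k$ and each set $S$ of at most $D$ covariates, the eigenvalues of $(\bX^{(k)}_S)^\T\bX^{(k)}_S$ lie in $[1/C_0,C_0]$.
\end{enumerate}
Since $C_0$ is arbitrary, the columns need not be nearly orthogonal. Random sign matrices with of order $D\log p$ rows satisfy this condition with high probability \citep{baraniuk2008}.

\begin{enumerate}[label=(\arabic*),resume]
\item The prior satisfies the following.
\begin{enumerate}[label=(3\alph*)]
\item $\theta\le sp^{-\epsilon}$, and $\omega_k\le C_0$ for all $k$.
\item $v\to\infty$ and $\log v=o(h)$.
\item $L/s\to\infty$.
\end{enumerate}
\end{enumerate}
Condition (3a) says that the prior is sparse. It implies that $\epsilon h\le w_k\le C_0h$ and $\log L\le C_0h$. Condition (3b) includes $v\asymp\log p$, which matches the size of the signals. Condition (3c) says that $L$ is overstated, possibly by a factor that grows very slowly.

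We compare two optimization problems. For a configuration $\xi$ and a collection $\bb=(\bb_A)$ with $\bb_A\in\R^A$, let
\begin{align*}
F_0(\xi)&=\ell(\bbeta(\xi))+\sum_iw_{A_i},\\
F_L(\xi,\bb)&=\ell\Big(\bbeta(\xi)+\sum_A\bb_A\Big)+\sum_i(w_{A_i}+\log L)+\sum_A\lambda_A\|\bb_A\|,
\end{align*}
and let $\Phi_0$ and $\Phi_L$ be their minima. The first problem is best subset selection. To interpret the second, define the latent group lasso norm
\[
\Omega(\bbeta)=\min\Big\{\sum_A\lambda_A\|\bb_A\|:\ \sum_A\bb_A=\bbeta\Big\}.
\]
Suppose that $\omega_k$ increases and $\omega_k/k$ decreases, as in \citet{li2024}. Then one effect per covariate suffices, and with $\omega_0=0$,
\[
\Phi_L=\min_{\bbeta}\Big[\ell(\bbeta)+\sum_{j=1}^p\min_{I\subseteq[K]}\big\{\omega_{|I|}h+\Omega(\bbeta_{(j,[K]\setminus I)})\big\}\Big].
\]
For $K=1$, the penalty on $\beta_j$ is $\min\{\lambda_1|\beta_j|,\ \lambda_1^2/2+\log L\}$.

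The linear term has a simple origin. Suppose that many slots together select group $A$ a Poisson number of times with mean $m$, each time with coefficient $\bb_A/m$. The prior cost is $mw_A$, and the variance adds $\|\bb_A\|^2/(2m)$ to the expected loss. The sum is smallest at $m=\|\bb_A\|/\lambda_A$, where it equals $\lambda_A\|\bb_A\|$.

To state the theorem, we split $q\in\cQ$ into two parts. Put $\delta=(vh)^{-2}$. Call a pair $(l,A)$ \emph{heavy} if $\alpha_{lA}>\delta$, and \emph{light} otherwise. Let $\xi_q$ be the random configuration to which slot $l$ independently contributes $(A,\bmu_{lA})$ with probability $\alpha_{lA}$ for each heavy pair, and nothing otherwise. For the light pairs, set
\[
m_A=\sum_{l:\,(l,A)\text{ light}}\alpha_{lA},\qquad
\bd_A=\sum_{l:\,(l,A)\text{ light}}\alpha_{lA}\bmu_{lA},\qquad
\bb_A=\bd_A\ind\{m_A>\delta\}.
\]
We call $q$ \emph{near-optimal} if $J(q)\le\min_\cQ J+o(sh)$. Throughout, $o(\cdot)$ denotes a deterministic bound, valid on an event whose probability tends to one.

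\begin{theorem}\label{thm:main}
Under Conditions (1) to (3), the following hold.
\begin{enumerate}[label=(\alph*)]
\item We have $-\log Z_L=\Phi_0+o(sh)$, and the posterior mean of $F_0(\xi)-\Phi_0$ is $o(sh)$.
\item We have $\min_\cQ J=\Phi_L+o(sh)$. Every near-optimal $q$ satisfies $\E F_L(\xi_q,\bb)-\Phi_L=o(sh)$, together with
\[
\Big\|\bar\bbeta-\E\bbeta(\xi_q)-\sum_A\bb_A\Big\|^2=o(sh),\qquad
\sum_A\Big|m_A-\frac{\|\bb_A\|}{\lambda_A}\Big|=o(s).
\]
\end{enumerate}
In particular, the Kullback--Leibler divergence from the optimal product distribution to the posterior is $\Phi_L-\Phi_0+o(sh)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Both posteriors in Theorem~\ref{thm:main} use the same prior. Their difference is therefore an error of approximation, whether $L$ is raised with $\omega_k$ fixed or with $w_k$ fixed. Part (b) also holds when each slot has its own slab variance in $(0,v]$, chosen by empirical Bayes jointly with $q$; see the end of Appendix~\ref{app:partb}.
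\end{remark}

\subsection{Solutions of Iterative Bayesian Stepwise Selection}
Theorem~\ref{thm:main} concerns the optimum. The following inequality, which holds for any design and any data, gives control of the algorithm.

\begin{lemma}\label{lem:on}
Let $W=\int N(\xi)e^{-\ell}\,d\Pi_\infty$. Every IBSS solution satisfies $1-\alpha_{l0}\le W/L$ for all $l$.
\end{lemma}

Since $W$ depends on the prior only through $\Gamma$, no slot can be dedicated to a signal once $L\gg W$. The problem then becomes convex in the limit.

\begin{theorem}\label{thm:ibss}
The following hold uniformly over IBSS solutions.
\begin{enumerate}[label=(\alph*)]
\item Fix any data and any $\Gamma$, and let $L\to\infty$. Let $\tilde\by_\infty$ be the unique minimizer of the strongly convex function
\[
\tilde\by\mapsto\tfrac12\|\tilde\by-\by\|^2+\sum_A\nu_A\exp\big\{\tfrac\phi2\|(\bX^\T\tilde\by)_A\|^2\big\}.
\]
Then $\by-\bX\bar\bbeta=\tilde\by_\infty+O(1/L)$, and for all $l$ and $A$,
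\[
L\alpha_{lA}=\nu_A\exp\big\{\tfrac\phi2\|(\bX^\T\tilde\by_\infty)_A\|^2\big\}+O(1/L).
\]
\item Assume Conditions (1) to (3) with $s$ bounded, and fix $\eta>0$. Let $\hat\bbeta$ minimize $\ell+\Omega$, and put $\hat\bu=\bX^\T(\by-\bX\hat\bbeta)$. Whenever $\log L\ge|\Phi_0|+\eta h$, we have
\[
\|\bar\bbeta-\hat\bbeta\|=o(\sqrt h),\qquad
\max_{j,k}\big|\hat\beta_{jk}+\hat u_{jk}\log(1-r_{jk})\big|=o(\sqrt h).
\]
If $K=1$, then $r_j=1-\exp(-|\hat\beta_j|/\lambda_1)+o(1)$ uniformly in $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:on} and the theorem are proved in Appendix~\ref{app:ibss}.
\end{proof}

\begin{remark}
In part (a), the numbers of effects in the different groups converge under $q$ to independent Poisson variables. Hence $\gamma_1,\dots,\gamma_p$ become independent, even if two columns of the design are identical. The dependence that motivates the single effects family disappears in this limit.
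\end{remark}

\section{Consequences for Variable Selection}\label{sec:selection}
\subsection{Orthogonal Designs}
Let $K=1$ and $\bX^\T\bX=\bm I$. Write $z_j=\bX_j^\T\by$, $\lambda=\lambda_1$ and $\lambda^*=\lambda+(\log L)/\lambda$. Table~\ref{tab:orth} describes the two posteriors. They differ in a window of width $(\log L)/\lambda$ above the selection threshold.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|ccc|}
\hline
 & $|z_j|<\lambda$ & $\lambda<|z_j|<\lambda^*$ & $|z_j|>\lambda^*$\\
\hline
Exact inclusion probability & $0$ & $1$ & $1$\\
Exact mean & $0$ & $z_j$ & $z_j$\\
\hline
Variational inclusion probability & $0$ & $1-\exp(1-|z_j|/\lambda)$ & $1$\\
Variational mean & $0$ & $z_j-\lambda\,\mathrm{sign}(z_j)$ & $z_j$\\
\hline
\end{tabular}
\caption{First-order behavior of the two posteriors under an orthogonal design.}\label{tab:orth}
\end{table}

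\begin{proposition}\label{prop:orth}
Assume Conditions (1) to (3), and fix $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item Consider the covariates for which $|z_j|$ is at least $\eta\sqrt h$ away from $\lambda$ and $\lambda^*$. For all but $o(s)$ of them, Table~\ref{tab:orth} describes the exact posterior and any near-optimal $q$, with error at most $\eta$ in the probabilities and $\eta\sqrt h$ in the means.
\item For every IBSS solution and every $j$ with $|z_j|\le\sqrt{2\omega_1h}-\eta\sqrt h$, the last two rows hold with errors $o(1)$ and $o(\sqrt h)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:orth}.
\end{proof}

For example, take $s=\lceil\sqrt p\,\rceil$, $L=\lfloor p^{0.55}\rfloor$, $\omega_1=1.1$ and $v=h$. The conditions hold with $\epsilon=0.05$, and we have $\lambda^2\sim1.1h$ and $\sqrt{2\omega_1h}\sim\sqrt2\,\lambda$. Give $s$ covariates the coefficient $1.25\lambda$. For small $\eta$, only $o(s)$ null covariates have $|z_j|>\lambda-\eta\sqrt h$. Thresholding the exact inclusion probabilities at $1/2$ therefore makes $o(s)$ errors. In contrast, every IBSS solution gives all but $o(s)$ of the signals an inclusion probability near $1-e^{-1/4}\approx0.22$, and estimates them at one fifth of their size. The same rule applied to IBSS misses almost every signal.

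\subsection{A Sharp Threshold for the Number of Effects}
With correlated covariates, the variational posterior also inherits the false selections of the lasso \citep{zhao2006}. Two signals are enough to show this.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume Conditions (1) to (3) and $\log L=o(h)$. Then every near-optimal $q$ satisfies $\E_qF_0(\xi)-\Phi_0=o(sh)$. Suppose also that $s$ is bounded and that, for some model $\bgamma^*$ and some fixed $\eta>0$,
\begin{equation}\label{eq:margin}
F_0(\xi)\ge\Phi_0+\eta h\qquad\text{whenever }\bgamma(\xi)\ne\bgamma^* .
\end{equation}
Then both $q$ and the exact posterior give $\bgamma^*$ probability $1-o(1)$.
\item Let $K=1$, $v=h$ and $L=p^{\kappa+o(1)}$ for any $\kappa>0$, and fix $\omega_1>1+\kappa$. There are designs with $n=o(p)$ rows, and vectors $\bbeta^*$ supported on $\{1,2\}$, with the following properties. Conditions (1) to (3) hold with $s=2$, and \eqref{eq:margin} holds for the true model with probability tending to one, so the exact posterior is consistent. Yet every IBSS solution has $r_1=o(1)$, $r_2=o(1)$ and $r_3=r^\circ+o(1)$ for a constant $r^\circ>0$.
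\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\begin{remark}
The failure in part (b) includes the global optimum, so restarting the algorithm cannot cure it. By part (a), the optimum is consistent on the same data and with the same $\Gamma$ if $L$ is reduced to $\lceil\log p\rceil$. There is no conflict with the consistency theorem of \citet{li2024}, which concerns an exact posterior and stronger signals.
\end{remark}

\section{A Label-free Variational Bound}\label{sec:repair}
The cost $\log L$ arises because each slot owns a fraction $1/L$ of $\Gamma$. We remove it by treating these fractions as variational parameters. Let $\psi_{lA}\ge0$ satisfy $\sum_l\psi_{lA}=1$ for every $A$. Let $\Gamma_l$ be $\Gamma$ with the mass of each group $A$ multiplied by $\psi_{lA}$, and define
\[
J^\circ(q)=\min_\psi\Big\{\E_q\ell+\sum_l\KL(q_l\,\|\,\delta_\emptyset+\Gamma_l)\Big\}.
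\]
The minimum is attained at $\psi_{lA}=\alpha_{lA}/\sum_{l'}\alpha_{l'A}$, with an arbitrary choice when the denominator vanishes. For fixed $\psi$, the slot update is \eqref{eq:update} with $\psi_{lA}$ in place of $1/L$. Alternating the two steps never increases the objective, and a sweep has the same order of cost as in IBSS. Related treatments of arbitrary labels appear in multi-target tracking \citep{williams2015} and for neural networks \citep{gelberg2024}.

\begin{theorem}\label{thm:repair}
For any data and any $q\in\cQ$, we have $-\log Z_\infty\le J^\circ(q)\le J(q)$. Under Conditions (1) to (3),
\[
\inf_\cQ J^\circ=-\log Z_\infty+o(sh)=-\log Z_L+o(sh),
\]
and every $q$ within $o(sh)$ of this infimum satisfies $\E_qF_0(\xi)-\Phi_0=o(sh)$. Such a $q$ follows the first two rows of Table~\ref{tab:orth} in the sense of Proposition~\ref{prop:orth}(a). If $s$ is bounded and \eqref{eq:margin} holds, it gives $\bgamma^*$ probability $1-o(1)$.
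\end{theorem}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
For fixed $\Gamma$, the number of slots has no first-order influence on the exact muSuSiE posterior. For the variational posterior it acts as a tuning parameter, which moves the estimator from best subset selection, through a capped lasso, to the latent group lasso. In the lasso regime, an intermediate inclusion probability measures the size of a shrunken coefficient, even when the exact posterior is nearly certain of the model.

Apart from Lemma~\ref{lem:on}, Theorem~\ref{thm:ibss}(a) and the first claim of Theorem~\ref{thm:repair}, our results are first-order statements in $\log p$. They do not quantify the error at a particular sample size. Theorem~\ref{thm:ibss} and Proposition~\ref{prop:orth}(b) hold the slab variance fixed, and the error variance is known throughout. Theorem~\ref{thm:repair} concerns the optimum of the modified bound, and we do not claim that the alternating algorithm finds it. Finally, Condition (3) excludes the original SuSiE prior, in which every slot is occupied. It would be useful to find the corresponding limit for that model.

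\newpage
\appendix
\noindent\textbf{\LARGE Appendices}
\numberwithin{equation}{section}

\section{Proof of the Penalized Regression Limits}\label{app:main}
We take $p$ large. The letters $C$ and $c$ denote positive constants that do not depend on $p$ and may change from line to line. We use the following additional notation.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|ll|}
\hline
Notation & Definition\\
\hline
$\bff$ & the signal $\bX\bbeta^*$\\
$\tilde\be$ & the noise scores $\bX^\T\be$\\
$\ell_0(\bbeta)$ & the loss under pure noise, $\frac12\|\bX\bbeta\|^2-\langle\be,\bX\bbeta\rangle$\\
$\cE(\xi)$ & $hN(\xi)+\|\bX\bbeta(\xi)\|^2+\sum_i\|\ba_i\|^2/v$\\
$M$ & the mean number of effects under $q$, $\sum_{l,A}\alpha_{lA}$\\
$\bm P_\cB$ & the projection onto the span of the columns in a set $\cB$ of groups\\
$\bbeta_S$ & $\bbeta$ with the rows outside $S\subseteq[p]$ set to zero\\
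\hline
\end{tabular}
\end{center}

\subsection{Calculation of the Variational Objective}
The slots are independent under $q\in\cQ$, and $\phi+\phi/v=1$. The formula for the divergence between normal distributions therefore gives
\begin{multline}\label{eq:Jformula}
J(q)=\ell(\bar\bbeta)+\sum_l\Big\{\alpha_{l0}\log\alpha_{l0}-\frac12\|\bX\bar\bbeta^{(l)}\|^2\Big\}\\
+\sum_{l,A}\alpha_{lA}\Big\{\log(L\alpha_{lA})+w_A+\frac{|A|}2\log(1+v)+\frac{\|\bmu_{lA}\|^2}{2\phi}\Big\}.
\end{multline}
We repeatedly use the Gibbs inequality: for a finite measure $\Lambda$ and a function $G$,
\begin{equation}\label{eq:gibbs}
\E_qG-\KL(q\,\|\,\Lambda)\le\log\int e^G\,d\Lambda .
\end{equation}
The integral may be restricted to any set of $q$-probability one.

Suppose that $\sum_l\Gamma_l=\Gamma$, and that $G\ge0$ does not depend on the order of the effects. Then
\begin{equation}\label{eq:dom}
\int G\,d\bigotimes_l(\delta_\emptyset+\Gamma_l)=\sum_N\frac1{N!}\sum_{l_1,\dots,l_N\text{ distinct}}\int G\,d\Gamma_{l_1}\cdots d\Gamma_{l_N}\le\int G\,d\Pi_\infty .
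\end{equation}
This applies in particular to $\Pi_L$. Finally, $\int\prod_ig(A_i,\ba_i)\,d\Pi_\infty=\exp(\int g\,d\Gamma)$ for $g\ge0$, and $\Pi_\infty$ factorizes over disjoint sets of covariates.

\subsection{Preliminary Lemmas}
The first lemma uses the standard block decomposition of \citet{candes2006}.

\begin{lemma}\label{lem:design}
Every coefficient vector $\bd$ satisfies
\[
c\|\bd\|-C\|\bd\|_1/\sqrt D\le\|\bX\bd\|\le C\|\bd\|+C\|\bd\|_1/\sqrt D .
\]
If $\bd=\sum_Ax_A\bmu_A$ with $\bmu_A\in\R^A$, $0\le x_A\le\delta$ and $\sum_Ax_A\le Cs$, then
\[
\|\bd\|^2+\|\bX\bd\|^2\le C\delta\sum_Ax_A\|\bmu_A\|^2 .
\]
\end{lemma}
\begin{proof}
Sort the entries of $\bd$ by decreasing magnitude and cut them into blocks $\bd_0,\bd_1,\dots$ of size $D$. Then $\sum_{i\ge1}\|\bd_i\|\le\|\bd\|_1/\sqrt D$, and Condition (2) applies to each block. This proves the first claim.

For the second, put $V=\sum_Ax_A\|\bmu_A\|^2$. Each entry belongs to fewer than $2^K$ groups, so $\|\bd\|^2\le2^K\delta V$. The Cauchy--Schwarz inequality gives $\|\bd\|_1^2\le CsV$. The claim follows because $s/D\le p^{-\epsilon}\le\delta$.
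\end{proof}

The next lemma contains the probabilistic input.

\begin{lemma}\label{lem:noise}
For each fixed $t\in[0,1]$, the following hold with probability tending to one:
\begin{gather}
\tfrac12\|\bm P_\cB\be\|^2\le\sum_{A\in\cB}(w_A-\epsilon h/2)+2(s+\log h)\quad\text{for every set $\cB$ of groups},\label{eq:n1}\\
Y_t:=\int\exp\Big\{-(1-t)\ell_0(\bbeta(\xi))+\frac{3\epsilon}4hN(\xi)+\sum_i\frac{\|\ba_i\|^2}{4v}\Big\}\,d\Pi_\infty\le he^s,\label{eq:n2}\\
\sum_A\exp\big(-w_A+\phi\|\tilde\be_A\|^2/2\big)\le sp^{-\epsilon/2}.\label{eq:n3}
\end{gather}
\end{lemma}
\begin{proof}
All three claims follow from Markov's inequality. For \eqref{eq:n1}, put $x=1-1/h$. The variable $\|\bm P_\cB\be\|^2$ is chi-square with at most $K|\cB|$ degrees of freedom, so
\[
\E\sum_\cB\exp\Big[x\Big\{\tfrac12\|\bm P_\cB\be\|^2-\sum_{A\in\cB}(w_A-\epsilon h/2)\Big\}\Big]
\le\prod_A\big(1+Ch^{K/2}p^{\epsilon/2}e^{-w_A}\big)\le e^s .
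\]
Thus the sum is at most $he^s$ with probability at least $1-1/h$, which gives \eqref{eq:n1}. For \eqref{eq:n2}, we have $\E e^{-(1-t)\ell_0(\bbeta)}\le1$ for every $\bbeta$, and hence $\E Y_t\le\exp(2^{K/2}p^{3\epsilon/4}\theta)\le e^s$. The left side of \eqref{eq:n3} has mean at most $(1+v)^{K/2}\theta\le sp^{-\epsilon+o(1)}$.
\end{proof}

From now on we work on these events. We use \eqref{eq:n2} for two deterministic values of $t$, chosen below.

\begin{lemma}\label{lem:apriori}
There are constants $c_1,t_1>0$ such that, for all $\xi$ and $\bb$,
\begin{gather}
F_0(\xi)\ge c_1\{hN(\xi)+\|\bX\bbeta(\xi)\|^2\}-C(\|\bff\|^2+s+\log h),\label{eq:c0}\\
F_L(\xi,\bb)\ge c_1\Big\{hN(\xi)+h\sum_A\frac{\|\bb_A\|}{\lambda_A}+\Big\|\bX\bbeta(\xi)+\bX\sum_A\bb_A\Big\|^2\Big\}-Csh,\label{eq:cL}\\
\int e^{-\ell+t_1\cE}\,d\Pi_\infty\le e^{Csh}.\label{eq:moment}
\end{gather}
Moreover, $-Csh\le\Phi_0\le\Phi_L\le0$, and every $q\in\cQ$ with $J(q)\le sh$ satisfies
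\begin{equation}\label{eq:apriori}
M\le Cs,\qquad\|\bX\bar\bbeta\|^2\le Csh,\qquad\sum_{l,A}\alpha_{lA}\|\bmu_{lA}\|^2\le Cvsh .
\end{equation}
\end{lemma}
\begin{proof}
Let $\cB$ be the set of groups in $\xi$, and write $\bbeta=\bbeta(\xi)$. For $x\in(0,1/2)$, completing two squares gives
\[
\ell(\bbeta)\ge-\frac{\|\bm P_\cB\be\|^2}{2(1-x)}+\frac x4\|\bX\bbeta\|^2-\frac{\|\bff\|^2}x .
\]
Choose a constant $x$ so small that $(w_A-\epsilon h/2)/(1-x)\le w_A-\epsilon h/4$ for all $A$. Then \eqref{eq:n1} gives \eqref{eq:c0}.

For \eqref{eq:cL} we use a Poisson version of Maurey's sampling argument \citep{pisier1981}. For each nonzero $\bb_A$, put $x_A=\|\bb_A\|/\lambda_A$, and append to $\xi$ an independent Poisson$(x_A)$ number of copies of $(A,\bb_A/x_A)$. Call the result $\xi'$. Its mean coefficient vector is $\bbeta(\xi)+\sum_A\bb_A$. Group $A$ adds $x_A\lambda_A^2/2$ to the mean loss through its variance, and it adds $x_Aw_A$ to the mean penalty. These two terms sum to $\lambda_A\|\bb_A\|$, so
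\[
\E F_0(\xi')=F_L(\xi,\bb)-N(\xi)\log L .
\]
This shows that $\Phi_0\le\Phi_L$. Averaging \eqref{eq:c0} over $\xi'$ gives \eqref{eq:cL}. The empty configuration gives $\Phi_L\le0$, and \eqref{eq:c0} gives $\Phi_0\ge-Csh$.

Next, \eqref{eq:c0} implies that $\ell\ge c_1\|\bX\bbeta\|^2-C_0hN-Csh$. Put $t=\epsilon/(2C_0)$ and write $\ell=(1-t)(\ell_0-\langle\bff,\bX\bbeta\rangle)+t\ell$. We obtain
\[
-\ell\le-(1-t)\ell_0-\tfrac12tc_1\|\bX\bbeta\|^2+\tfrac12\epsilon hN+Csh .
\]
Thus \eqref{eq:n2} yields \eqref{eq:moment} with $t_1=\min\{tc_1/2,\epsilon/4\}$. By \eqref{eq:gibbs} and \eqref{eq:dom},
\begin{equation}\label{eq:EE}
t_1\E_q\cE\le J(q)+Csh,
\end{equation}
which implies \eqref{eq:apriori}.
\end{proof}

The last lemma separates the covariates that interact with the signal from those that only fit noise. The point is that the first set has only $e^{o(sh)}$ possible values. The proof is an energy increment argument of the kind used for regularity lemmas \citep{frieze1999}.

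\begin{lemma}\label{lem:split}
For each constant $C_1$, there is a family $\cS$ of subsets of $[p]$, each of size at most $C_1s$, such that $\log|\cS|\le Cs\log h$ and the following holds. If $\bbeta$ has at most $C_1s$ nonzero rows and $\|\bbeta\|^2\le C_1sh$, then some $S\in\cS$ satisfies
\[
\big|\ell(\bbeta)-\ell(\bbeta_S)-\ell_0(\bbeta_{S^c})\big|\le Cs\sqrt h .
\]
\end{lemma}
\begin{proof}
The quantity to be bounded equals $|\langle\bff-\bX\bbeta_S,\bX\bbeta_{S^c}\rangle|$. Round the entries of $\bbeta$ to the nearest integers, obtaining $\tilde\bbeta$, and put $R=\lceil h\rceil$. Start from $S_0=\emptyset$. Given $S_i$, let $\bg_i=\bff-\bX\tilde\bbeta_{S_i}$. Let $T_i$ consist of the $Rs$ covariates with the largest values of $\|(\bX^\T\bg_i)_j\|$, with ties broken by index. Obtain $S_{i+1}$ by adding to $S_i$ those $j\in T_i$ for which $\bbeta_j\ne0$.

We have $\|\bg_i\|^2\le Csh$ and $Rs\le D$. Condition (2) therefore gives
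\[
\|(\bX^\T\bg_i)_j\|^2\le\frac{C_0\|\bg_i\|^2}{Rs}\le C\qquad\text{for }j\notin T_i .
\]
The sets $S_{i+1}\setminus S_i$ are disjoint, so some $i<R$ has $\|\bbeta_{S_{i+1}\setminus S_i}\|^2\le C_1s$. Take $S=S_i$. Each nonzero row outside $S$ lies in $S_{i+1}\setminus S_i$ or outside $T_i$. Hence
\[
|\langle\bg_i,\bX\bbeta_{S^c}\rangle|\le C\|\bg_i\|\sqrt s+C\sum_j\|\bbeta_j\|\le Cs\sqrt h .
\]
Undoing the rounding costs at most $\|\bX(\tilde\bbeta-\bbeta)_S\|\,\|\bX\bbeta_{S^c}\|\le Cs\sqrt h$.

It remains to count the possible sets $S$. For each member of $S$, record the step $i'$ at which it entered, its rank in $T_{i'}$, and its rounded row. These records determine $\bg_0,T_0,S_1,\bg_1,\dots$ in turn, and hence determine $S$. We choose at most $C_1s$ pairs of step and rank out of $R^2s$. The rounded rows form an integer vector with at most $KC_1s$ entries and $\ell_1$ norm at most $Cs\sqrt h$. Each of these choices can be made in at most $e^{Cs\log h}$ ways.
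\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:partb}
\emph{Upper bound.} Let $(\xi,\bb)$ minimize $F_L$, and put $N=N(\xi)$ and $x_A=\|\bb_A\|/\lambda_A$. By \eqref{eq:cL}, $N+\sum_Ax_A\le Cs$. Moving $\bb_A$ into $\xi$ as a new effect cannot lower $F_L$. Thus $\lambda_A\|\bb_A\|\le w_A+\log L$, and so $x_A\le C$.

It follows that $\|\sum_A\bb_A\|^2\le Csh$ and $\|\sum_A\bb_A\|_1\le Cs\sqrt h$. Lemma~\ref{lem:design} gives $\|\bX\sum_A\bb_A\|^2\le Csh$. Then \eqref{eq:cL} and Condition (2) give $\|\bbeta(\xi)\|^2\le Csh$. By assigning each entry of $\bbeta(\xi)$ to just one effect that covers it, we may assume that $\sum_i\|\ba_i\|^2\le Csh$.

Define $q$ as follows. Slot $i\le N$ holds group $A_i$ with probability one, with mean $\ba_i$. Each other slot has $\alpha_{lA}=x_A/(L-N)$ and, when $x_A>0$, $\bmu_{lA}=\bb_A/x_A$. Condition (3c) ensures that this is a distribution and that $L-N\ge L/2$. Dropping nonpositive terms from \eqref{eq:Jformula}, we get
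\begin{multline}\label{eq:upper}
J(q)\le F_L(\xi,\bb)+\sum_i\frac{\|\ba_i\|^2}{2v}+\sum_Ax_A\Big\{\log(2x_A)+\frac{\lambda_A^2}{2v}\Big\}+Cs\log(1+v)\\
\le F_L(\xi,\bb)+o(sh).
\end{multline}

\emph{Lower bound.} Let $q\in\cQ$ satisfy $J(q)\le sh$, so that \eqref{eq:apriori} holds. Now $\xi_q,m_A,\bd_A,\bb_A$ are the quantities defined before Theorem~\ref{thm:main}. In \eqref{eq:Jformula}, we drop the terms $\log(1+v)$ and use $\sum_l\alpha_{l0}\log\alpha_{l0}\ge-M$. Note that $M\log(1/\delta)=o(sh)$.

First consider the heavy pairs. Let $\bm H_l$ be the contribution of slot $l$ to $\bbeta(\xi_q)$, and put $V_l=\sum_A\alpha_{lA}\|\bmu_{lA}\|^2$. Jensen's inequality gives $\|\bX\E\bm H_l\|^2\le V_l$. Lemma~\ref{lem:design} gives $\|\bX(\bar\bbeta^{(l)}-\E\bm H_l)\|^2\le C\delta V_l$. Since $\sqrt\delta\sum_lV_l\le Cs$,
\[
\sum_l\|\bX\bar\bbeta^{(l)}\|^2\le\sum_l\|\bX\E\bm H_l\|^2+Cs .
\]
For a heavy pair, $\log(L\alpha_{lA})\ge\log L-\log(1/\delta)$. Also $\phi<1$, and the vectors $\bm H_l$ are independent. The heavy terms of \eqref{eq:Jformula}, together with $-\frac12\sum_l\|\bX\bar\bbeta^{(l)}\|^2$, therefore sum to at least
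\begin{equation}\label{eq:heavy}
\E\sum_{(A,\ba)\in\xi_q}(w_A+\log L)+\tfrac12\E\big\|\bX\bbeta(\xi_q)-\bX\E\bbeta(\xi_q)\big\|^2-o(sh).
\end{equation}

Next consider the light pairs of a group $A$ with $m_A>0$. There are at most $L$ of them. By Jensen's inequality and the Cauchy--Schwarz inequality, they contribute at least
\[
G_A=m_A(\log m_A+w_A)+\frac{\|\bd_A\|^2}{2\phi m_A}.
\]
If $m_A>\delta$, then
\begin{equation}\label{eq:soft}
G_A\ge\lambda_A\|\bb_A\|+\frac{(\|\bb_A\|-\lambda_Am_A)^2}{2m_A}-m_A\log(1/\delta).
\end{equation}
If $m_A\le\delta$, we minimize over $\bd_A$ and use the inequality $m\log(m/x)\ge-x$. This gives
\begin{align*}
G_A-\langle\tilde\be,\bd_A\rangle&\ge m_A\big(\log m_A+w_A-\phi\|\tilde\be_A\|^2/2\big)\\
&\ge\tfrac12\epsilon hm_A-p^{\epsilon/2}\exp\big(-w_A+\phi\|\tilde\be_A\|^2/2\big).
\end{align*}
Put $\bd=\sum_{m_A\le\delta}\bd_A$, so that $\bar\bbeta-\bd=\E\bbeta(\xi_q)+\sum_A\bb_A$. Summing and using \eqref{eq:n3}, we obtain
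\begin{equation}\label{eq:tiny}
\sum_{m_A\le\delta}G_A\ge\langle\tilde\be,\bd\rangle+\frac{\epsilon h}2\sum_{m_A\le\delta}m_A-s .
\end{equation}
Since $\sum_A\|\bd_A\|^2/m_A\le\sum_lV_l$, Lemma~\ref{lem:design} gives $\|\bd\|^2+\|\bX\bd\|^2\le C\delta vsh\le Cs/h$. Hence
\begin{equation}\label{eq:loss}
\ell(\bar\bbeta)-\ell(\bar\bbeta-\bd)+\langle\tilde\be,\bd\rangle=\langle\bX\bar\bbeta-\bff,\bX\bd\rangle-\tfrac12\|\bX\bd\|^2=O(s).
\end{equation}

The sum of $\ell(\bar\bbeta-\bd)$ and the variance term in \eqref{eq:heavy} is $\E\ell(\bbeta(\xi_q)+\sum_A\bb_A)$. Combining \eqref{eq:heavy} to \eqref{eq:loss} therefore yields
\[
J(q)\ge\E F_L(\xi_q,\bb)+\sum_{m_A>\delta}\frac{(\|\bb_A\|-\lambda_Am_A)^2}{2m_A}+\frac{\epsilon h}2\sum_{m_A\le\delta}m_A-o(sh).
\]
Together with \eqref{eq:upper}, this proves that $\min_\cQ J=\Phi_L+o(sh)$. If $q$ is near-optimal, then $\E F_L-\Phi_L$ and the two sums are all $o(sh)$, since each is nonnegative. The claim about $m_A$ follows from the Cauchy--Schwarz inequality and $M\le Cs$. The claim about $\bar\bbeta$ is the bound on $\|\bd\|$. \qed

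\medskip
To justify the remark after Theorem~\ref{thm:main}, let $J'$ be \eqref{eq:Jformula} with slab variances $v_l\in(0,v]$. At the same values of $\alpha$ and $\bmu$, we have $J\le J'+\frac12KM\log(1+v)$. If $J'$ is within $o(sh)$ of its infimum, then $J'\le\min_\cQ J+o(sh)$. Inequality \eqref{eq:EE} and Condition (3b) then give $M\le Cs$. So these values of $\alpha$ and $\bmu$ are near-optimal for $J$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:parta}
We first show that, for some constant $t_2>0$,
\begin{equation}\label{eq:key}
\int\exp\{-\ell+t_2(F_0-\Phi_0)\}\,d\Pi_\infty\le\exp\{-\Phi_0+o(sh)\}.
\end{equation}
By \eqref{eq:n1} and Lemma~\ref{lem:apriori}, $F_0-\Phi_0\le C(\cE+sh)$. Choose $t_2\le\epsilon/(2C_0)$ so small that $t_2(F_0-\Phi_0)\le t_1\cE/2+Csh$. By \eqref{eq:moment}, the set $\{\cE>C_2sh\}$ contributes at most $1\le e^{-\Phi_0}$ to the integral if the constant $C_2$ is large enough.

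On the complementary set, Condition (2) shows that Lemma~\ref{lem:split} applies to $\bbeta(\xi)$. Let $S$ be the set it provides. Split $\xi$ into the part $\xi'$ with covariates in $S$ and the remainder $\xi''$. Write $w(\xi)$ for the sum of the costs $w_A$ in $\xi$. Since $\ell(\bbeta(\xi'))\ge\Phi_0-w(\xi')$, the exponent in \eqref{eq:key} satisfies
\begin{multline*}
-(1-t_2)\ell(\bbeta(\xi))+t_2w(\xi)-t_2\Phi_0\\
\le-\Phi_0+w(\xi')-(1-t_2)\ell_0(\bbeta(\xi''))+\tfrac12\epsilon hN(\xi'')+Cs\sqrt h .
\end{multline*}
For fixed $S$, we integrate this bound over all $\xi'$ and $\xi''$. The integral of $e^{w(\xi')}$ is at most $\exp(2^K|S|)$. The integral over $\xi''$ is at most $Y_{t_2}\le he^s$. Summing over $S\in\cS$ proves \eqref{eq:key}. In particular, $Z_L\le Z_\infty\le e^{-\Phi_0+o(sh)}$.

For the reverse bound, let $\xi$ minimize $F_0$. Its groups are distinct, and $N=N(\xi)\le Cs$ by \eqref{eq:c0}. As before, we may assume that $\sum_i\|\ba_i\|^2\le Csh$. The construction leading to \eqref{eq:upper}, with $\bb=0$, gives $q_0\in\cQ$ with
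\begin{equation}\label{eq:q0}
J(q_0)\le\Phi_0+N\log L+o(sh).
\end{equation}
The $N$ effects can be placed in the slots in at least $(L/2)^N$ ways, and these placements are disjoint events. By \eqref{eq:gibbs}, each contributes at least $e^{-J(q_0)}$ to $Z_L$. Hence $Z_L\ge e^{-\Phi_0-o(sh)}$.

Finally, we apply \eqref{eq:gibbs} and \eqref{eq:dom} to \eqref{eq:key}, a change of measure of the kind used by \citet{ray2022}. For every distribution $q$ on the slots,
\begin{equation}\label{eq:transfer}
t_2\,\E_q(F_0-\Phi_0)\le J(q)-\Phi_0+o(sh).
\end{equation}
The exact posterior has $J=-\log Z_L$, which completes the proof. \qed

\section{Proofs for IBSS Solutions}\label{app:ibss}
\subsection{Proof of Lemma~\ref{lem:on}}
Write $\bar\alpha_l=1-\alpha_{l0}$. At a fixed point, $q_l$ is the optimal $l$-th factor given the others. Replacing it by another factor $q_l'$ therefore increases $J$ by exactly $\KL(q_l'\,\|\,q_l)$. Take $q_l'$ to be $q_l$ conditioned on the slot being occupied, so that the increase is $-\log\bar\alpha_l$. By \eqref{eq:gibbs}, the exchangeability of the slots under $\Pi_L$, and \eqref{eq:dom},
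\[
\bar\alpha_le^{-J(q)}\le\int\ind\{\text{slot $l$ is occupied}\}\,e^{-\ell}\,d\Pi_L=\frac1L\int N(\xi)e^{-\ell}\,d\Pi_L\le\frac WL .
\]
Since $J(q)\le0$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:ibss}(a)}
Here $W\le\theta\exp(\theta+\|\by\|^2/2)$ is fixed, so $\bar\alpha_l=O(1/L)$. Let $\tilde\by=\by-\bX\bar\bbeta$. By \eqref{eq:update} and the Cauchy--Schwarz inequality,
\[
\langle\bX\bar\bbeta^{(l)},\tilde\by\rangle+\|\bX\bar\bbeta^{(l)}\|^2=\langle\bar\bbeta^{(l)},\bu^{(l)}\rangle=\frac1\phi\sum_A\alpha_{lA}\|\bmu_{lA}\|^2\ge\frac{\|\bX\bar\bbeta^{(l)}\|^2}{\bar\alpha_l}.
\]
Thus $\langle\bX\bar\bbeta^{(l)},\tilde\by\rangle\ge0$ for every $l$. Summing over $l$ gives $\|\tilde\by\|\le\|\by\|$. The same display then gives $\|\bX\bar\bbeta^{(l)}\|\le\bar\alpha_l\|\by\|/(1-\bar\alpha_l)=O(1/L)$.

Hence $\bu^{(l)}=\bX^\T\tilde\by+O(1/L)$, and these vectors are bounded. Substitution in \eqref{eq:update} proves the formula for $L\alpha_{lA}$ with $\tilde\by$ in place of $\tilde\by_\infty$. It also gives $\bar\bbeta=\nabla\Psi(\bX^\T\tilde\by)+O(1/L)$, where $\Psi(\bu)=\sum_A\nu_A\exp(\phi\|\bu_A\|^2/2)$. The gradient at $\tilde\by$ of the function in the theorem is therefore
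\[
\tilde\by-\by+\bX\nabla\Psi(\bX^\T\tilde\by)=O(1/L).
\]
That function is $1$-strongly convex, so $\tilde\by=\tilde\by_\infty+O(1/L)$. \qed

\subsection{Proof of Theorem~\ref{thm:ibss}(b)}
Since $s$ is bounded, \eqref{eq:c0} gives $N(\xi)\le C\exp\{t_2(F_0(\xi)-\Phi_0)\}$. By \eqref{eq:key}, $W\le e^{|\Phi_0|+o(h)}$. Lemma~\ref{lem:on} now gives $\bar\alpha_l\le p^{-\eta/2}$. In particular, all pairs are light, so $m_A=\sum_l\alpha_{lA}$ and $\bar\bbeta=\sum_A\bd_A$. By \eqref{eq:apriori}, $\sum_Am_A\le C$ and $\|\bX\bar\bbeta^{(l)}\|^2\le C\bar\alpha_lvh\le p^{-\eta/3}$.

Put $\bu=\bX^\T(\by-\bX\bar\bbeta)=\tilde\be+\bX^\T(\bff-\bX\bar\bbeta)$. By \eqref{eq:n1} and \eqref{eq:apriori}, $\|\tilde\be_A\|$ and $\|\bu_A\|$ are at most $C\sqrt h$. Also $\|\bu_A^{(l)}-\bu_A\|\le p^{-\eta/6}$. The fixed point equations thus give, uniformly in $A$,
\begin{equation}\label{eq:fixed}
m_A=(1+o(1))\,\nu_Ae^{\phi\|\bu_A\|^2/2},\qquad\bd_A=m_A\{\bu_A+o(\sqrt h)\}.
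\end{equation}
It follows that $\log m_A=(\|\bu_A\|^2-\lambda_A^2)/2+o(h)$. Since $m_A\le C$,
\begin{equation}\label{eq:kkt}
\|\bu_A\|\le\lambda_A+o(\sqrt h)\ \text{ for all }A,\qquad\|\bu_A\|=\lambda_A+o(\sqrt h)\ \text{ if }m_A>1/h .
\end{equation}

We claim that the groups with $m_A\le1/h$ have total mass $o(1)$. Fix a small $x>0$. By Condition (2), at most $C/x^2$ covariates satisfy $\|(\bX^\T(\bff-\bX\bar\bbeta))_j\|>x\sqrt h$. Their groups contribute $O(1/h)$ to the mass in question. Every other group has $\|\bu_A\|^2\le\|\tilde\be_A\|^2+Cxh$. By \eqref{eq:fixed} and \eqref{eq:n3}, these other groups have total mass at most $Cp^{Cx-\epsilon/2}$. This tends to zero for small $x$, which proves the claim.

We can now check the optimality conditions for the lasso. By the claim, \eqref{eq:fixed} and \eqref{eq:kkt},
\[
\Omega(\bar\bbeta)-\langle\bu,\bar\bbeta\rangle\le\sum_Am_A\|\bu_A\|(\lambda_A-\|\bu_A\|)+o(h)=o(h).
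\]
Since $\ell(\hat\bbeta)+\Omega(\hat\bbeta)\le0$, inequality \eqref{eq:cL} gives $\Omega(\hat\bbeta)\le Ch$. Then \eqref{eq:kkt} gives $\langle\bu,\hat\bbeta\rangle\le\Omega(\hat\bbeta)+o(h)$. Expanding the quadratic $\ell$ around $\bar\bbeta$, we conclude that
\[
0\ge\ell(\hat\bbeta)+\Omega(\hat\bbeta)-\ell(\bar\bbeta)-\Omega(\bar\bbeta)\ge\tfrac12\|\bX(\hat\bbeta-\bar\bbeta)\|^2-o(h).
\]
Both vectors have $\ell_1$ norm $O(\sqrt h)$, and $D\to\infty$. Lemma~\ref{lem:design} gives $\|\hat\bbeta-\bar\bbeta\|=o(\sqrt h)$. We also have $\hat u_{jk}=u_{jk}+o(\sqrt h)$ uniformly.

Let $m_{jk}=\sum_{I\ni k}m_{(j,I)}$. Since $\max_l\bar\alpha_l\to0$, we have $-\log(1-r_{jk})=m_{jk}+o(1)$. By \eqref{eq:fixed}, $\bar\beta_{jk}=m_{jk}u_{jk}+o(\sqrt h)$. This proves the second formula. For $K=1$, \eqref{eq:kkt} gives $m_j|u_j|=m_j\lambda_1+o(\sqrt h)$, and hence $m_j=|\hat\beta_j|/\lambda_1+o(1)$. \qed

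\section{Proofs for Variable Selection and the Label-free Bound}
\subsection{Proof of Proposition~\ref{prop:orth}}\label{app:orth}
\emph{Part (a).} Constants may depend on $\eta$. The function $F_L$ is a sum of one term per covariate. Let $\Delta_j$ be the excess of the $j$-th term over its minimum. Let $n_j$ be the number of effects of $\xi$ on covariate $j$, let $g_j=\beta_j(\xi)+b_j$, and put $z_j^-=\mathrm{sign}(z_j)(|z_j|-\lambda)_+$. The $j$-th term is at least
\begin{align*}
&-\tfrac12(z_j^-)^2+\tfrac12(g_j-z_j^-)^2&&\text{if }n_j=0,\\
&-\tfrac12z_j^2+n_j\omega_1h+\tfrac12(g_j-z_j)^2&&\text{if }n_j\ge1 .
\end{align*}
In each case the minimum of the bound is attained. The second minimum minus the first equals $\lambda(\lambda^*-|z_j|)$ if $|z_j|\ge\lambda$, and is at least half of this quantity otherwise. Since $|z_j-z_j^-|\le C\sqrt h$, it follows that
\[
\Delta_j\ge\begin{cases}
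c\{(g_j-z_j^-)^2+hn_j\}&\text{if }|z_j|\le\lambda^*-\eta\sqrt h,\\
c\{(g_j-z_j)^2+h\ind\{n_j=0\}\}&\text{if }|z_j|\ge\lambda^*+\eta\sqrt h .
\end{cases}
\]

Evaluate these quantities at $(\xi_q,\bb)$, and fix a small $x>0$. By Theorem~\ref{thm:main}(b), all but $o(s)$ covariates satisfy
\[
\E\Delta_j\le xh,\qquad(\bar\beta_j-\E g_j)^2\le xh,\qquad\big|m_j-|b_j|/\lambda\big|\le x .
\]
For such $j$, the mean is as claimed up to $C\sqrt{xh}$. In the second case, $r_j\ge\mathbb P(n_j\ge1)\ge1-Cx$. In the first case, $\mathbb P(n_j=0)\ge1-Cx$, and $g_j=b_j$ on that event. Therefore $m_j=|z_j^-|/\lambda+O(\sqrt x)$, and
\[
1-r_j=\mathbb P(n_j=0)\prod_{l:\,(l,j)\text{ light}}(1-\alpha_{lj})=e^{-|z_j^-|/\lambda}+O(\sqrt x+\delta).
\]
Taking $x$ small proves the last two rows of the table.

For the first two rows, the $j$-th term of $F_0$ is zero if $n_j=0$, and is $-z_j^2/2+n_j\lambda^2/2+(\beta_j-z_j)^2/2$ otherwise. Its excess is at least $c(\beta_j^2+hn_j)$ if $|z_j|\le\lambda-\eta\sqrt h$. It is at least $c\{(\beta_j-z_j)^2+h\ind\{n_j=0\}\}$ if $|z_j|\ge\lambda+\eta\sqrt h$. So these rows hold for any distribution with $\E F_0-\Phi_0=o(sh)$, including the exact posterior.

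\emph{Part (b).} Put $u_j=z_j-\bar\beta_j$. At a fixed point, $\bar\beta^{(l)}_j=\phi\alpha_{lj}u_j^{(l)}$ and $u_j^{(l)}=u_j+\bar\beta_j^{(l)}$. Thus $u_j^{(l)}=u_j/(1-\phi\alpha_{lj})$, and every $\bar\beta_j^{(l)}$ has the sign of $u_j$. It follows that $|u_j^{(l)}|\le|z_j|$, and so $\alpha_{lj}\le\exp(z_j^2/2-\omega_1h)\le p^{-c}$. By \eqref{eq:apriori} and Condition (3c), $\sum_l\alpha_{l0}=(1-o(1))L$. Summing \eqref{eq:update} over $l$ now gives
\[
\log m_j=(u_j^2-\lambda^2)/2+o(h),\qquad|z_j|=(1+o(1))(1+m_j)|u_j| .
\]
If $m_j>1/h$, the first relation gives $|u_j|\ge\lambda-o(\sqrt h)$. The second then gives $m_j\le C$, and the first in turn gives $|u_j|=\lambda+o(\sqrt h)$. If $m_j\le1/h$, then $|z_j|=(1+o(1))|u_j|\le\lambda+o(\sqrt h)$. In both cases $m_j=|z_j^-|/\lambda+o(1)$ and $\bar\beta_j=z_j^-+o(\sqrt h)$. Finally, $r_j=1-e^{-m_j}+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
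\emph{Part (a).} By \eqref{eq:q0}, $\min_\cQ J\le\Phi_0+Cs\log L+o(sh)=\Phi_0+o(sh)$. The first claim follows from \eqref{eq:transfer}. The second follows from Markov's inequality and Theorem~\ref{thm:main}(a).

\emph{Part (b).} Choose $\rho\in(1/2,1/\sqrt2)$ and $x$ such that
\begin{equation}\label{eq:window}
\frac1{\sqrt{2(1-2\rho^2)}}<x<\frac{1-\rho}{1-2\rho^2},\qquad2(\omega_1-\kappa)(x^2-1)<\kappa .
\end{equation}
The interval is nonempty because $2(1-\rho)^2-(1-2\rho^2)=(2\rho-1)^2>0$. Its endpoints exceed one and tend to one as $\rho\downarrow1/2$. Hence the last inequality can also be met.

Let $\bX_1,\bX_2,\bm U$ be the first three coordinate vectors of $\R^n$, and set
\[
\bX_3=\rho(\bX_1+\bX_2)+\sqrt{1-2\rho^2}\,\bm U,\qquad\bbeta^*=x\lambda\,(1,1,0,\dots,0),
\]
where $\lambda=\lambda_1$. Fix $0<\epsilon<\min\{1/2,\omega_1-1-\kappa\}$. Choose the other columns to be unit vectors, orthogonal to the first three, that satisfy Condition (2). This is possible with $n=O(p^\epsilon\log p)$ \citep{baraniuk2008}. Conditions (1) to (3) then hold with $s=2$, and $\lambda^2\sim2(\omega_1-\kappa)h$.

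Both $F_0$ and the lasso objective split into a part for the first three covariates and a part for the others. The latter sees only noise. By \eqref{eq:c0} with $\bff=0$, its contribution to $F_0$ is at least $c_1h-o(h)$ if it contains an effect, and is zero otherwise.

With probability tending to one, the first three entries of $\be$ are at most $\log h$ in absolute value. The minimum of $F_0/\lambda^2$ over configurations selecting a given subset of $\{1,2,3\}$ is then the following, up to $o(1)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|cccccc|}
\hline
$\emptyset$ & $\{1\}$ or $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ or $\{2,3\}$ & $\{1,2,3\}$\\
\hline
$0$ & $\frac12(1-x^2)$ & $\frac12-2\rho^2x^2$ & $1-x^2$ & $1-x^2/(2-2\rho^2)$ & $\frac32-x^2$\\
\hline
\end{tabular}
\end{center}
By the lower bound on $x$ in \eqref{eq:window}, the entry for $\{1,2\}$ is strictly the smallest. This proves \eqref{eq:margin}, and it shows that $|\Phi_0|=(x^2-1)\lambda^2+o(h)$. By the last inequality in \eqref{eq:window}, Theorem~\ref{thm:ibss}(b) applies.

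Without noise, the lasso solution on the first three covariates is $\lambda(0,0,2\rho x-1)$. Indeed, $2\rho x>1$, and the residual has inner product $\lambda$ with $\bX_3$. Its inner product with each of $\bX_1$ and $\bX_2$ is $\lambda\{x(1-2\rho^2)+\rho\}$, which lies in $(0,\lambda)$ by the upper bound on $x$. This three-dimensional problem is strongly convex, so the noise moves its solution by $o(\lambda)$. Theorem~\ref{thm:ibss}(b) gives the result with $r^\circ=1-e^{1-2\rho x}$. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
The choice $\psi_{lA}=1/L$ shows that $J^\circ\le J$. Inequalities \eqref{eq:gibbs} and \eqref{eq:dom} give $J^\circ\ge-\log Z_\infty$. Applied to \eqref{eq:key}, the same two inequalities show that \eqref{eq:transfer} holds with $J^\circ$ in place of $J$.

Consider the distribution $q_0$ in \eqref{eq:q0}. Its $N$ occupied slots hold distinct groups, so we may give each of them the full share $\psi_{iA_i}=1$ of its group. This gives
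\[
J^\circ(q_0)\le J(q_0)-N\log L\le\Phi_0+o(sh).
\]
Appendix~\ref{app:parta} shows that $-\log Z_\infty$ and $-\log Z_L$ both equal $\Phi_0+o(sh)$. The formula for the infimum follows, and \eqref{eq:transfer} gives $\E_qF_0-\Phi_0=o(sh)$. The last two claims use only this bound, as shown in Appendices~\ref{app:orth} and~\ref{app:threshold}. \qed

\end{document}
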